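# The Complexity of Database Reformulation with Self-Joins and Integrity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Database reformulation asks for views that fit a storage limit, rewrite a workload equivalently under integrity constraints, and minimize its evaluation cost. We study conjunctive queries, views, and rewritings, with self-joins allowed. The database is given explicitly, and costs depend monotonically on the sizes of the relations read. We give a complete algorithm for equality-generating dependencies (egds) with acyclic tuple-generating dependencies (tgds). The decision problem is coNEXPTIME-complete without constraints and under acyclic inclusion dependencies. For costs that behave like the sum of the sizes, it remains so when egds are added, and it is coN2EXPTIME-complete for egds with acyclic tgds. Under cyclic inclusion dependencies it is undecidable, even for fixed dependencies and one fixed query without self-joins. If each view may be used only once, there is a complete algorithm for all sets of inclusion dependencies, and the problem is PSPACE-complete. Under the same restriction there is a complete algorithm for functional dependencies with unary inclusion dependencies, but none for functional dependencies with arbitrary inclusion dependencies.

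## 1 Introduction

A database system can speed up a known workload by storing the answers to auxiliary queries, called *views*, and evaluating the workload on them. *Database reformulation* is the problem of choosing the best such views under a storage limit. Integrity constraints, or *dependencies*, widen the choice, because a rewriting then has to be correct only on legal databases.

Chirkova and Genesereth [CG05] approached this problem by *unchase*, which removes derived subgoals from a query. Their algorithm `cgalg` then searches the views whose bodies consist of the remaining subgoals. Their main theorem (Theorem 4.2) states that this search is complete for a single query whose unchase has no self-joins. It covers functional dependencies (fds), alone or combined with inclusion dependencies (ids) or strongly acyclic tgds. The analysis of `cgalg` assumes that no view is used twice. We call such reformulations *unshared*.

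The completeness claim needs repair before it can be extended.

**Example 1.1.** Consider the query
$$q(X,Y)\leftarrow r(X,U),\ s(Y,U),\ r'(X,Z),\ s'(Y,Z)$$
and the ids $r(X,U)\to r'(X,U)$ and $s(Y,U)\to s'(Y,U)$. Let all four relations be $\{1,2,3\}\times\{0\}$. Measure size as columns times tuples, and let the storage limit be 12. Under the ids, the query is equivalent to its first two subgoals. Storing $r$ and $s$ therefore meets the limit and halves the amount of data read.

No unchase step applies, and `cgalg` requires a containment mapping from all four subgoals into the expansion of the rewriting. Any of its views with both $X$ and $Y$ in the head has size at least 18. Without such a view, the views that export $X$ must between them also export $U$ and $Z$, and so must the views that export $Y$. This takes six columns of three tuples, again size 18. Hence `cgalg` finds no solution. □

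In this paper we give complete algorithms for arbitrary conjunctive workloads and show where no such algorithm exists. Our contributions are these:

- We compute optimal reformulations under egds and acyclic tgds, allowing both self-joins and shared views (Section 3).
- We compute optimal unshared reformulations under arbitrary ids, and under fds with unary ids, although the chase may be infinite (Section 4).
- We prove the following bounds on the decision problem (Sections 3–5).

| Dependencies | Reformulations | Complexity |
|---|---|---|
| none, or acyclic ids | all | coNEXPTIME-complete |
| egds and acyclic ids | all | coNEXPTIME-complete † |
| egds and acyclic tgds | all | coN2EXPTIME-complete † |
| ids | all | undecidable |
| ids | unshared | PSPACE-complete |
| fds and unary ids | unshared | in PSPACE † |
| fds and ids | unshared | undecidable |

These results hold for every size-monotonic cost model, except that the upper bounds marked † require a sum-like one. Both notions are defined in Section 2. The last row shows that no algorithm is complete for the entire class in Theorem 4.2 of [CG05].

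### Related work

Without dependencies, Chirkova, Halevy, and Suciu [CHS02] gave a triply exponential upper bound for view selection. They also showed that an optimum can need exponentially many views. Their cost model, unlike ours, also charges for intermediate results. Chirkova, Li, and Li [CLL06] proved that finding a viewset of minimum size is decidable. Membership in NP is known for workloads without self-joins, given an oracle for view sizes [CLL06, ACGP07]. We know of no earlier matching bounds for workloads with self-joins under set semantics, even without dependencies. With zero costs, the first row of our table settles the minimum-size problem for conjunctive views on an explicit database.

Several of our tools are borrowed. Searching for rewritings inside the chase is the idea of chase and backchase [DPT06]. Generalizing several uses of a view to one definition appears in [CHS02, ACGP07]. Our length bound for ids adapts [LMSS95]. Section 4 builds on guessing chase paths in polynomial space [JK84] and on the lossless-join test [ABU79]. The lower bounds use the product homomorphism problem [Wil10, CD12] and the repeated squaring of orders by tgds [CGP12]. They also use the idea of finding a grid in a product of universal models, known from concept learning [FJLPW19].

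## 2 Preliminaries

### 2.1 Basic definitions

An *instance* is a set of relational atoms, and a *database* is a finite instance. Base relations have positive arity. A *query* is a safe conjunctive query with a nonempty body and no constants, evaluated under set semantics. Its head may be empty or repeat variables. We regard its body as an instance. We write $Q\sqsubseteq_\Sigma Q'$ if $Q(E)\subseteq Q'(E)$ for every *database* $E$ satisfying $\Sigma$, and $Q\equiv_\Sigma Q'$ for mutual containment.

### 2.2 Dependencies and chase

A *tgd* is an implication from a conjunction of atoms to one atom, whose new variables are existentially quantified. An *egd* has an equality of variables on the right instead. A set of tgds is *acyclic* if the graph that leads from left-hand to right-hand relation names has no cycle. This includes the strongly acyclic sets of [CG05].

An *id* is a tgd with one atom on the left. It is *plain* if its atoms share a variable and neither atom repeats a variable. It is *unary* if it is plain and exactly one variable is shared. We use *fd* in the usual sense, with a nonempty left-hand side; [CG05] uses that name for all egds.

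For three classes of dependencies we define an instance $C_Q$, the *chase* of $Q$, with a head tuple $\bar c_Q$. Below, $n$ bounds the size of $\Sigma$ and of the schema.

*Egds and acyclic tgds.* We use the standard chase [AHV95]. To bound it, regard an atom as keeping its identity when an egd renames its arguments. Then each tgd fires at most once on each tuple of atoms. Suppose that $Q$ has $s$ subgoals. Counting along a topological order of the relation names gives at most $((n+1)s)^{n^n}$ atoms, and at most $s(n+1)^n$ if all the tgds are ids. Every egd step removes a variable, so the chase terminates.

*Ids.* The chase is a forest whose nodes carry atoms. The roots are the subgoals of $Q$. A node has one child for each id whose left-hand side matches it, with fresh variables in the existential positions.

*Fds and unary ids.* We first add to $\Sigma$ all unary ids and single-attribute fds that it implies on databases. This takes polynomial time, and the result is logically equivalent to the *finite closure* of $\Sigma$ [CKV90]. We always assume that this has been done.

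The roots are the subgoals of $Q$ after chasing with the fds. Each variable is then processed once. For every position that an id requires it to occupy and that it does not yet occupy, we add one atom with that variable in that position and fresh variables elsewhere. The parent of the new atom is an atom that causes the requirement. The ids are transitively closed, so only the fresh variables of the new atom need children. A variable occupies the same position in two atoms only if both are roots, so the fds hold.

In all three cases $C_Q$ satisfies $\Sigma$, and:

**(C1)** If an instance $E$ satisfies $\Sigma$ and $\bar d\in Q(E)$, then some homomorphism $C_Q\to E$ sends $\bar c_Q$ to $\bar d$.

**(C2)** $Q\sqsubseteq_\Sigma Q'$ if and only if $\bar c_Q\in Q'(C_Q)$.

Property (C1) follows by induction on chase steps and gives the "if" part of (C2). The converse is immediate for a finite chase. For the forests it follows from *finite controllability*: a conjunctive query, possibly with constants, that holds in all finite models of $\Sigma$ containing a given database holds in all models containing it. For ids this is [BGO14, Corollary 1.3], extending [Ros11]. For finitely closed fds and unary ids it is [AB20, Theorem I.1].

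### 2.3 Views and database reformulation

A *problem input* consists of a finite workload $\mathcal Q$ of queries, dependencies $\Sigma$, a database $D$ satisfying $\Sigma$, and a storage limit $L$ in binary. Let $n$ be its total size.

A *reformulation* consists of finitely many views, which are named queries, and a rewriting $R_Q$ for each $Q\in\mathcal Q$. The rewriting is a query over view names only, and it must satisfy $R_Q^{exp}\equiv_\Sigma Q$. Here the *expansion* $R_Q^{exp}$ replaces each subgoal by a fresh copy of its view's body, unifying the view's head with the arguments. A reformulation is *unshared* if each view name occurs in just one subgoal overall. Unused views are always discarded.

The *width* of a relation or subgoal is the maximum of 1 and its arity. The *size* of a relation is its width times its number of tuples. A reformulation is *admissible* if its storage, the total size of its views on $D$, is at most $L$. Its *length* is the total width of the subgoals of its rewritings.

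**Definition 2.1 (Cost model).** A *size-monotonic* cost model is a polynomial-time function $\kappa$ from finite multisets of natural numbers to natural numbers that does not increase when a member is decreased or deleted. The cost of a query is $\kappa$ applied to the sizes of the relations in its subgoals. The cost of a reformulation is the sum of the costs of its rewritings. The model is *sum-like* if, for some polynomial $p$, every multiset $S$ with sum $s$ satisfies $s\le\kappa(S)\le p(s+|S|)$. □

This is our formal reading of size monotonicity in [CG05]. The deletion condition replaces their ban on filtering views: redundant subgoals are allowed, but they never help. We fix one size-monotonic model throughout. Let $K_0$ be the cost of the workload on the base relations.

**Definition 2.2 (Database reformulation).** An *optimal* reformulation is an admissible one of least cost. The *decision problem* asks, given a problem input and $K\le K_0$, whether some admissible reformulation costs at most $K$. The unshared versions of both notions consider unshared reformulations only. □

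### 2.4 Normal forms

One reformulation *dominates* another if its storage and cost are no larger, and it is unshared whenever the other is.

**Lemma 2.1.** *Every admissible reformulation is dominated by one of length at most*

1. *$n^3$, if $\Sigma$ contains only ids;*
2. *$n+K_0$, if the model is sum-like and the cost is at most $K_0$; this bound is polynomial in $n$;*
3. *$n+L$, if the reformulation is unshared.*

*Proof.* (1) If a view repeats a head variable, delete the duplicate column and identify the corresponding arguments in the rewritings. Expansion is then ordinary substitution.

By (C2), each $Q$ maps into the chase forest of $R_Q^{exp}$, head to head. Each subgoal of $Q$ lands in the tree of one root. Let $S_Q$ be the set of these roots. The query with body $S_Q$ and the head of $R_Q$ is safe and is contained in $Q$ under $\Sigma$.

For each atom of each $S_Q$, select a subgoal of $R_Q$ and an atom of its view that produce it. Delete all unselected subgoals. From each view, delete the columns whose variable occurs in none of its selected atoms. No size increases. Up to merging duplicate subgoals, the new expansion includes $S_Q$ and maps into the old expansion. It is therefore still equivalent to $Q$. At most $n$ subgoals remain, each of width at most $n^2$.

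(2), (3) If $Q(D)$ is empty, store $Q$ itself as a new view and rewrite $Q$ by one subgoal. This increases neither storage nor cost, and these rewritings have total length at most $n$. All other rewritings use only views that are nonempty on $D$, whose size is at least their width. Their total length is thus at most the cost in (2), and at most the storage in (3). In a sum-like model, $K_0$ is polynomial because every base relation has size at most $n$. □

Call a reformulation *anchored* if each $R_Q$ has head $\bar c_Q$ and each of its subgoals $v(\bar a)$, with view $V$, satisfies $\bar a\in V(C_Q)$. In particular, the variables of $R_Q$ are then variables of $C_Q$.

**Lemma 2.2.** *In each of the three classes, every reformulation is dominated by an anchored one with the same views and no greater length.*

*Proof.* By (C2), some assignment $h$ satisfies $R_Q$ on the view answers over $C_Q$ and sends its head to $\bar c_Q$. The rewriting $h(R_Q)$ is contained in $R_Q$. By (C2), its expansion still contains $Q$ under $\Sigma$. □

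## 3 Dependencies and Products

In this section $\Sigma$ consists of egds and acyclic tgds. The idea is to choose the rewritings first, because they determine a best definition for each view.

### 3.1 Canonical views

The *product* of instances $C_1,\dots,C_k$ has as elements the $k$-tuples of their elements. An atom belongs to it if its $i$th projection belongs to $C_i$ for every $i$. Homomorphisms from one instance into all the factors combine into a homomorphism into the product.

A *skeleton* assigns to each $Q$ a safe rewriting with head $\bar c_Q$ and variables from $C_Q$, over view names that are not yet defined. Suppose that the name $v$ occurs as $v(\bar a_1),\dots,v(\bar a_k)$ in the rewritings of $Q_1,\dots,Q_k$, which need not be distinct. The *canonical view* $V^*$ for $v$ has body $C_{Q_1}\times\dots\times C_{Q_k}$. Its $j$th head variable is $(\bar a_1[j],\dots,\bar a_k[j])$.

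The skeleton is *valid* if its canonical views are safe and have nonempty bodies, and if with these views $R_Q^{exp}\sqsubseteq_\Sigma Q$ for all $Q$.

**Lemma 3.1.** *A valid skeleton with its canonical views is a reformulation. Every reformulation is dominated by one of this form with no greater length.*

*Proof.* The $i$th projection shows that $\bar a_i\in V^*(C_{Q_i})$. Hence $\bar c_Q\in R_Q^{exp}(C_Q)$ for every $Q$, and (C2) gives the missing containment.

For the second claim, anchor the reformulation and use its rewritings as the skeleton. Each view $V$ maps into every factor of $V^*$, with its head going to the corresponding tuple $\bar a_i$. So $V$ maps into $V^*$, head to head. It follows that $V^*$ is safe, has a nonempty body, and is contained in $V$. Replacing each $V$ by $V^*$ can only shrink the answers of the views and of the rewritings. The skeleton is therefore valid, and storage and cost do not increase. □

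### 3.2 The algorithm and its complexity

**Procedure** `prodalg`.
*Input:* a problem input and a length bound $\ell$.

1. Compute $C_Q$ for every $Q\in\mathcal Q$.
2. List the skeletons of length at most $\ell$, using the names $v_1,\dots,v_\ell$.
3. Build their canonical views and keep the valid skeletons, testing containment by (C2).
4. Evaluate the views on $D$. Return a cheapest admissible reformulation among those kept, or report that there is none.

**Theorem 3.1.** *For every workload and every set of egds and acyclic tgds, one can compute an optimal reformulation or determine that no admissible one exists. The same holds for unshared reformulations.*

*Proof.* Let $M$ bound the number of variables of each $C_Q$. Take an admissible reformulation, treat the queries with empty answers as in Lemma 2.1, and anchor the result. The nonempty views have total width at most $L$. Each of them occurs in at most $M^L$ distinct subgoals of a rewriting. So the length is at most $\ell=n+nLM^L$. By Lemma 3.1, `prodalg` with this bound is sound and complete. For the second claim, list only unshared skeletons. □

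**Theorem 3.2.** *The decision problem is in coNEXPTIME for acyclic ids. For sum-like cost models, it is in coNEXPTIME for egds and acyclic ids, and in coN2EXPTIME for egds and acyclic tgds.*

*Proof.* By Lemma 2.1, a polynomial $\ell$ suffices in every case.

Suppose first that all tgds are ids. Each $C_Q$ has size $2^{\mathrm{poly}(n)}$, so there are $2^{\mathrm{poly}(n)}$ skeletons. A canonical view has at most $\ell$ factors. Hence the views, the expansions, and the chases of the expansions also have size $2^{\mathrm{poly}(n)}$. Chasing and testing containment require matching only dependencies and workload queries, which have at most $n$ variables. Steps 1–3 therefore take deterministic exponential time.

To certify a negative answer, guess for every valid skeleton a subset of each $V^*(D)$, with a homomorphism witnessing each tuple. Accept if, for every valid skeleton, the guessed sizes give storage above $L$ or cost above $K$. This test is sound by monotonicity, and it is complete because the full answers may be guessed. A view has at most $n^\ell$ answers, so the certificate has exponential size.

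For acyclic tgds the chase is doubly exponential, and every exponential bound above becomes $2^{2^{\mathrm{poly}(n)}}$. □

## 4 Handling Cyclic Dependencies by Summaries

In this section $\Sigma$ consists either of ids, or of fds and unary ids, and reformulations are unshared. The arguments of a view may lie arbitrarily deep in an infinite chase. We show that a short summary of the relevant part of the chase determines both the view sizes and the correctness of a rewriting.

### 4.1 Views defined by prefixes

A *prefix* of $C_Q$ is a finite subforest that contains all roots and is closed under taking parents. For a tuple $\bar a$ of variables of a prefix $P$, let $P[\bar a]$ be the view with body $P$ and head $\bar a$. A homomorphism from a prefix into a model of $\Sigma$ extends to every larger prefix. On such models, the answer to $P[\bar a]$ is therefore the same for all prefixes that contain $\bar a$.

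**Lemma 4.1.** *Every unshared reformulation is dominated by one of no greater length whose rewritings have the form*
$$q(\bar c_Q)\leftarrow v_1(\bar a_1),\dots,v_k(\bar a_k),\qquad V_j=P[\bar a_j], \tag{$*$}$$
*for a prefix $P$ of $C_Q$. The expansion of every safe rewriting of this form contains $Q$ under $\Sigma$.*

*Proof.* Anchor the reformulation. Each view of $R_Q$ then maps into $C_Q$, with its head going to its arguments $\bar a_j$. Choose $P$ to contain these finitely many images. Then $P[\bar a_j]$ is contained in the old view, so the replacement can only shrink answers. The second claim follows from (C2), and it shows that the replacement preserves equivalence. □

The expansion of $(*)$ consists of $k$ copies of $P$. Copies $i$ and $j$ of a variable are identified when it occurs in both $\bar a_i$ and $\bar a_j$. The fds may force more identifications. To describe them, give each variable $u$ of $P$ an equivalence relation $\theta_u$ on $\{1,\dots,k\}$. Call this family *closed* if:

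1. $(i,j)\in\theta_u$ whenever $u$ occurs in both $\bar a_i$ and $\bar a_j$;
2. $\theta_{u_1}\cap\dots\cap\theta_{u_t}\subseteq\theta_w$ whenever an atom of $P$ has $u_1,\dots,u_t$ in the left-hand positions of an fd and $w$ in its right-hand position.

Intersections of closed families are closed, so there is a least one. Let $G_P$ be the query obtained from the expansion by identifying copies $i$ and $j$ of $u$ whenever $(i,j)\in\theta_u$ in the least family.

**Lemma 4.2.** *The rewriting $(*)$ is equivalent to $Q$ under $\Sigma$ if and only if $Q$ maps into $G_{P'}$, head to head, for some prefix $P'\supseteq P$.*

*Proof.* Replacing $P$ by $P'$ preserves the meaning of the views under $\Sigma$. The query $G_{P'}$ arises from the resulting expansion by fd steps. So a mapping from $Q$ proves the containment that Lemma 4.1 leaves open.

Conversely, construct an instance $G$ in the same way from all of $C_Q$. Each copy of $C_Q$ embeds in $G$, and every atom of $G$ lies in a copy, so $G$ satisfies the ids. Suppose that two atoms of $G$, from copies $i$ and $j$, agree on the left-hand side of an fd. Their originals in $C_Q$ agree there too, and so have the same right-hand variable $w$. Condition 2 gives $(i,j)\in\theta_w$. Thus $G$ satisfies the fds.

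The expansion maps into $G$. If it is contained in $Q$ under $\Sigma$, then (C2) and (C1) give a homomorphism $Q\to G$, head to head. It uses finitely many atoms and identifications, and each identification has a finite derivation. It therefore exists already for some prefix $P'$. □

### 4.2 Summaries

A *marking* of a prefix is a set of nodes that includes the roots and every node that does not have exactly one child. A *link* is the path to a marked nonroot node $\beta$ from its nearest marked proper ancestor $\alpha$. The *summary* of the marked prefix lists the marked atoms and, for each link, its ends and the relation
$$\rho=\{(h(\alpha),h(\beta)) : h\text{ is a homomorphism from the link into }D\}.$$
This relation contains at most $n^2$ pairs of facts, however long the link is.

For fds and unary ids we record a little more about each link with nonempty interior. Every interior atom has an *entry* variable, inherited from its parent, and a different *exit* variable, passed to its child. Let $u$ be the first entry and $w$ the last exit. They occur in $\alpha$ and $\beta$ respectively. Call the link *forward* if in every interior atom the entry position functionally determines the exit position. Call it *backward* if in every interior atom the exit position determines the entry position. The summary records $u$, $w$, and these two bits.

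**Lemma 4.3.** *Suppose that all variables of $\bar a_1,\dots,\bar a_k$ occur in marked atoms. From the problem input, the summary, and these tuples, one can compute in polynomial space the size of each $P[\bar a_j]$ on $D$, and the least closed family on the variables of marked atoms.*

*Proof.* A variable that occurs both inside and outside the interior of a link occurs in one of its ends. Hence a homomorphism from the marked atoms into $D$ extends to $P$ exactly when it respects every relation $\rho$. We can count the answers to a view by running through all tuples and, for each, through all such homomorphisms.

Without fds, condition 1 determines the least family. With fds, we claim that a family on the variables of marked atoms extends to a closed family exactly when it satisfies condition 1, condition 2 for the marked atoms, and
$$\theta_u\subseteq\theta_w\ \text{ for forward links},\qquad \theta_w\subseteq\theta_u\ \text{ for backward links}. \tag{$**$}$$
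The least family satisfying these conditions is computable by iteration, so the claim suffices.

Fix a link. For a set $Z$ of variables, let $Z^+$ be its closure under the fds applied to the interior atoms. Consecutive atoms share only one variable, and fds have nonempty left-hand sides. Hence $w\in u^+$ exactly when the link is forward, and $u\in w^+$ exactly when it is backward. So condition 2 implies $(**)$.

Conversely, assume $(**)$. Give each variable $z$ of the interior the first applicable relation in this list:

- the least equivalence relation containing $\theta_u\cup\theta_w$, if $z\in u^+\cap w^+$;
- $\theta_u$, if $z\in u^+$;
- $\theta_w$, if $z\in w^+$;
- $\theta_u\cap\theta_w$, if $z\in\{u,w\}^+$;
- equality, otherwise.

By $(**)$, the variables $u$ and $w$ keep their relations. The other interior variables occur nowhere else.

It remains to check condition 2 for an fd in an interior atom. Let $Z$ be its set of left-hand variables, $z$ its right-hand variable, and $\theta$ the intersection of the relations of $Z$.

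- If $Z\subseteq u^+\cap w^+$, then $z$ receives the largest relation in the list.
- If $Z\subseteq u^+$ but $Z\not\subseteq w^+$, then $\theta\subseteq\theta_u\subseteq\theta_z$. The opposite case is symmetric.
- If $Z\subseteq\{u,w\}^+$ but $Z$ lies in neither $u^+$ nor $w^+$, then $\theta\subseteq\theta_u\cap\theta_w\subseteq\theta_z$.
- Otherwise $\theta$ is equality.

In every case $\theta\subseteq\theta_z$. □

**Theorem 4.1.** *Let $\Sigma$ consist of arbitrary ids, or of fds and unary ids. For every workload, one can compute an optimal unshared reformulation or determine that no admissible unshared one exists. The unshared decision problem is in PSPACE for ids. For sum-like cost models, it is also in PSPACE for fds and unary ids.*

*Proof.* Let $\ell$ be a length bound from Lemma 2.1. By Lemmas 4.1 and 4.2, it suffices to search, for each $Q$, for a rewriting $(*)$ and a head-preserving homomorphism $g:Q\to G_P$.

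Given these, mark the roots of $P$, one node containing each variable of the $\bar a_j$, and one node supplying the image of each subgoal under $g$. Repeatedly delete unmarked leaves. A deletion does not change the least closed family on the remaining variables. This is clear without fds. With fds, any closed family extends to the deleted leaf by giving its fresh variables the relation of its inherited variable. Thus $g$ survives, and the view answers on $D$ are unchanged. Finally mark all nodes with at least two children. We obtain a marking with $O(n+\ell)$ nodes.

A nondeterministic machine generates the summaries of such prefixes from the roots downward. At a marked node it chooses some distinct children. From each it walks down a path until it decides to mark a node. During the walk it stores only the current atom, its inherited variables, and the summary of the link so far. Names of variables that are no longer stored are reused.

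A child shares with its ancestors only variables of its parent. So $\rho$ is updated by composing it with the set of possible images in $D$ of the parent and child together. The two bits are updated by testing fd implication.

The machine then guesses the tuples $\bar a_j$ and checks safety. Using Lemma 4.3, it checks that $Q$ maps into the copies of the marked atoms in $G_P$, head to head, and it computes the view sizes. It does this for every workload query and compares the totals with $L$ and $K$. Every accepting run describes an admissible reformulation of cost at most $K$, by Lemma 4.2.

The machine uses space polynomial in $n+\ell$. Parts 1 and 2 of Lemma 2.1 and Savitch's theorem give the PSPACE bounds. To optimize in any model, take $\ell=n+L$, omit the comparison with $K$, and search the finite configuration graph for an accepting run of least cost. That run spells out the prefixes, and hence the views. □

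## 5 Lower Bounds

Every reduction in this section uses a single query and $K=K_0$. In the negative instances, no reformulation of the kind considered even meets the storage limit. The bounds therefore hold for every size-monotonic model, and for the storage question alone.

When cyclic ids are allowed, we can *remove self-joins* as follows. Replace each repeated relation name in the query by a new name. Add two ids that force the new relation to equal the old one, and copy the relation in $D$. Renaming translates reformulations in both directions without changing sizes.

### 5.1 Forcing a shared view

Let $\Sigma$ be a set of ids, or an acyclic set of tgds with connected left-hand sides. Let $A_1,\dots,A_k$ be queries with disjoint variables, where $A_i$ has the single head variable $Y_i$ and the chase $C_i$. Put $\Pi=C_1\times\dots\times C_k$, and let $Y_*$ be its element $(Y_1,\dots,Y_k)$. Let $B$ be a database that satisfies $\Sigma$, has the all-zero tuple in every relation, and has a designated value $b\ne0$.

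**Lemma 5.1.** *From $\Sigma$, the $A_i$, $B$, and $b$, one can construct in polynomial time a problem input with one query and dependencies $\Sigma$ that behaves as follows. If some homomorphism $\Pi\to B$ sends $Y_*$ to $b$, there is no admissible reformulation. Otherwise there is one of cost at most $K_0$.*

*Proof.* Let $u$ be a new binary relation. The query $Q$ has head $(X_1,Y_1,\dots,X_k,Y_k)$. Its body consists of the bodies of the $A_i$ and the atoms $u(X_i,Y_i)$. Let $B$ have $m$ values, and put
$$N=km+1,\qquad L=3N-1,\qquad D=B\cup\{u(d,0),\,u(d,b):1\le d\le N\},$$
where $1,\dots,N$ are new values. Since left-hand sides are connected, we may take $C_Q$ to be the disjoint union of the $C_i$ together with the atoms $u(X_i,Y_i)$.

Suppose that there is no such homomorphism. Since $B$ is finite, compactness gives a finite set $W$ of atoms of $\Pi$ that already admits none. The set $W$ mentions $Y_*$, since otherwise all its variables could be sent to 0. Store the views $A_i$ and
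$$v(X,Y_*)\leftarrow u(X,Y_*),\ W.$$
Rewrite $Q$ by the subgoals $v(X_i,Y_i)$ and $a_i(Y_i)$ for all $i$. The expansion includes the body of $Q$, and the projections map it into $C_Q$, so it is equivalent to $Q$.

The answer to $v$ is $\{1,\dots,N\}\times\{0\}$. Storage is thus at most $2N+km=L$. The view $v$ is smaller than $u$, and $A_i$ is no larger than the relation of any of its subgoals that contains $Y_i$. Hence the cost is at most $K_0$.

Now suppose that $h:\Pi\to B$ sends $Y_*$ to $b$, and that there is an admissible reformulation, which we anchor. Since $u$ does not occur in $\Sigma$, (C2) shows that the expansion contains each $u(X_i,Y_i)$. So for each $i$, some subgoal has $X_i$ and $Y_i$ among its arguments, and its view has a $u$-atom on the corresponding head variables.

For each $d$, sending all $X_j$ to $d$ and everything else to 0 is a homomorphism $C_Q\to D$. Each of these views therefore has at least $N$ tuples and at least two columns. As $L<3N$, they are all the same binary view $V$. Its body maps into $C_Q$, so it cannot have $u$-atoms on its head variables in both directions. After ordering its columns, we have homomorphisms $f_i:V\to C_Q$ that send its head to $(X_i,Y_i)$.

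Fix $d$, and define a map on the variables of $V$ by
$$\gamma(Z)=\begin{cases} d & \text{if } f_1(Z)\in\{X_1,\dots,X_k\},\\ h(f_1(Z),\dots,f_k(Z)) & \text{if } f_i(Z)\text{ lies in } C_i\text{ for every } i,\\ 0&\text{otherwise.}\end{cases}$$
Consider an atom of $V$ whose relation is not $u$. Each $f_i$ sends it into a single $C_j$. Either all its variables fall under the second case, and $h$ preserves it, or all are sent to 0. For an atom $u(Z,Z')$ we have $\gamma(Z)=d$. Every $f_i(Z')$ is some $Y_j$, so $\gamma(Z')$ is $b$ or 0.

Thus $\gamma$ is a homomorphism into $D$, and $(d,b)\in V(D)$. We also have $(d,0)\in V(D)$. So $V$ has size at least $4N>L$, a contradiction. □

**Theorem 5.1.** *Without dependencies, the decision problem is coNEXPTIME-hard, even for one query over three binary relations.*

*Proof.* Given digraphs $G_1,\dots,G_k,H$, deciding whether $G_1\times\dots\times G_k$ maps into $H$ is NEXPTIME-hard [CD12, Theorem 1]. Let the body of $A_i$ consist of the edges of $G_i$ and an atom $p(Y_i,Z)$ for each vertex $Z$. Let $B$ consist of the edges of $H$, a fact $p(b,z)$ for each vertex $z$, and the all-zero tuples, where $b$ and 0 are new. A homomorphism $\Pi\to B$ that sends $Y_*$ to $b$ exists exactly when the product digraph maps into $H$. Apply Lemma 5.1. □

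The next two proofs use tilings. A tiling system has finitely many tiles, horizontal and vertical compatibility relations, and a tile $b$ prescribed at the origin. Deciding whether it tiles the square of side $2^{2^m}$, for $m$ in unary, is N2EXPTIME-hard. Deciding whether it tiles $\mathbb N\times\mathbb N$ is undecidable. Both facts follow from the standard encoding of Turing machines [EB97].

In both proofs, $B$ interprets $\mathit{hor}$ and $\mathit{ver}$ as the compatibility relations, $\mathit{eq}$ as equality of tiles, and $\mathit{org}$ as $\{(b,b)\}$. We add the all-zero tuple to every relation, where 0 is not a tile. The four named relations never occur on the left of a dependency, so $B$ satisfies $\Sigma$.

**Theorem 5.2.** *For acyclic tgds, the decision problem is coN2EXPTIME-hard.*

*Proof.* For $0\le j<m$, take the tgds
$$\begin{aligned}
\mathit{dom}_j(X),\ \mathit{dom}_j(U)&\to \mathit{pair}_j(X,U,Z),\\
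\mathit{pair}_j(X,U,Z)&\to \mathit{dom}_{j+1}(Z),\\
\mathit{pair}_j(X,X,Z),\ \mathit{min}_j(X)&\to \mathit{min}_{j+1}(Z),\\
\mathit{pair}_j(X,X,Z),\ \mathit{max}_j(X)&\to \mathit{max}_{j+1}(Z),\\
\mathit{pair}_j(X,U,Z),\ \mathit{pair}_j(X,U',Z'),\ \mathit{suc}_j(U,U')&\to \mathit{suc}_{j+1}(Z,Z'),\\
\mathit{pair}_j(X,U,Z),\ \mathit{pair}_j(X',U',Z'),\ \mathit{suc}_j(X,X'),\ \mathit{max}_j(U),\ \mathit{min}_j(U')&\to \mathit{suc}_{j+1}(Z,Z').
\end{aligned}$$
Every atom with a level subscript has one further argument $Y$, not shown, which makes the left-hand sides connected. Level $j+1$ is the lexicographic order on pairs from level $j$. Starting from a two-element order, the chase thus builds an order of $2^{2^m}$ elements.

Take two copies of these relations and tgds. Let the body of $A_i$ describe a two-element order at level 0 of copy $i$, with $Y=Y_i$. In copy 1 add
$$\mathit{suc}_m(X,X')\to \mathit{hor}(X,X'),\quad \mathit{dom}_m(X)\to \mathit{ver}(X,X),\quad \mathit{min}_m(X)\to \mathit{org}(Y,X).$$
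In copy 2 add the same tgds with $\mathit{hor}$ and $\mathit{ver}$ exchanged. The whole set is acyclic.

Only $\mathit{hor}$, $\mathit{ver}$, and $\mathit{org}$ occur in both chases. So $\Pi$ is the square grid of side $2^{2^m}$, with one $\mathit{org}$-atom from $Y_*$ to the origin. It maps into $B$ with $Y_*\mapsto b$ exactly when the square can be tiled. Apply Lemma 5.1. □

**Theorem 5.3.** *There are a fixed query with four subgoals and no self-joins, and a fixed set of twelve plain ids on binary relations, for which the decision problem is undecidable.*

*Proof.* For $i=1,2$, let $A_i$ have the body $\mathit{stay}_i(Y_i,Z_i)$, and take the ids
$$\mathit{stay}_i(X,Y)\to \mathit{step}_i(Y,Z),\quad \mathit{step}_i(X,Y)\to \mathit{stay}_i(Y,Z),\quad \mathit{stay}_i(X,Y)\to \mathit{eq}(X,Y).$$
Add the four ids
$$\begin{aligned}
\mathit{step}_1(X,Y)&\to \mathit{hor}(X,Y), & \mathit{stay}_1(X,Y)&\to \mathit{ver}(Y,X),\\
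\mathit{step}_2(X,Y)&\to \mathit{ver}(X,Y), & \mathit{stay}_2(X,Y)&\to \mathit{hor}(Y,X).
\end{aligned}$$
Each chase is built on an infinite path from $Y_i$ that alternates $\mathit{stay}_i$ and $\mathit{step}_i$. Name its variables $0,0',1,1',\dots$. The atoms of $\Pi$ are exactly
$$\mathit{eq}\big((x,y),(x',y')\big),\quad \mathit{hor}\big((x',y'),(x+1,y)\big),\quad \mathit{ver}\big((x',y'),(x,y+1)\big)$$
for $x,y\in\mathbb N$, and $Y_*=(0,0)$. So $\Pi$ maps into $B$ with $Y_*\mapsto b$ exactly when the quadrant can be tiled.

In the input built by Lemma 5.1, only $D$ and $L$ depend on the tiling system. The query has four subgoals, and its only self-join is on $u$. Removing that self-join adds two ids. □

### 5.2 Unshared reformulations

The last reduction extends Example 1.1.

**Theorem 5.4.** *The unshared decision problem is PSPACE-hard for plain ids, and undecidable for fds and plain ids. Both claims hold for one query without self-joins.*

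*Proof.* We reduce from the question whether $\Sigma_0$ implies a dependency $\sigma$ on databases. It is PSPACE-hard for plain ids [CFP84], and undecidable for fds and plain ids [Mit83, CV85].

Express $\sigma$ as the containment of a query $F(\bar W)$ in a one-atom query $F'(\bar W')$, with disjoint variables and nonempty heads. For an id, use its two sides. For an fd, let $F$ return the right-hand values of two tuples that agree on the left, and let $F'$ return the right-hand value of one tuple twice.

With new relations $r,s,p,r',s',p'$, let $Q$ be
$$q(X,Y)\leftarrow r(X,U),\ s(Y,U),\ p(U,\bar W),\ F,\ \ r'(X,Z),\ s'(Y,Z),\ p'(Z,\bar W'),\ F'.$$
Let $\Sigma$ extend $\Sigma_0$ by the ids $r\subseteq r'$, $s\subseteq s'$, and $p\subseteq p'$. In $D$, the relations $r,s,r',s'$ are $\{1,2,3\}\times\{0\}$, and every other relation contains just the all-zero tuple. Let $L=12$.

If $\Sigma_0$ implies $\sigma$, the second half of $Q$ is redundant. Join the views
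$$v_1(X,U)\leftarrow r(X,U),\ p(U,\bar W),\ F\qquad\text{and}\qquad v_2(Y,U)\leftarrow s(Y,U).$$
This is an unshared reformulation with storage 12 and cost at most $K_0$.

Otherwise take a database $E_0$ satisfying $\Sigma_0$ and a tuple $\bar w\in F(E_0)\setminus F'(E_0)$. Add the all-zero tuple to each of its relations, where 0 is a new value. This preserves both properties. With new values $x,y,u,z$, let
$$\Gamma=\{r(x,u),\,r'(x,u),\,r'(x,z),\ s(y,u),\,s'(y,u),\,s'(y,z),\ p(u,\bar w),\,p'(u,\bar w),\,p'(z,\bar 0)\}.$$
Then $E=E_0\cup\Gamma$ satisfies $\Sigma$, and $(x,y)\in Q(E)$.

Suppose that $R$ is the rewriting in an admissible unshared reformulation. Fix an assignment by which it returns $(x,y)$ on $E$. Let $S_j$ be the set of values among $x,y,u,z$ assigned to arguments of its $j$th subgoal. Sending $x$ and $y$ anywhere in $\{1,2,3\}$, and everything else to 0, is a homomorphism $E\to D$. So the $j$th view has size at least $3|S_j|$ if $S_j$ contains $x$ or $y$, and at least 18 if it contains both. Hence no $S_j$ contains both.

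Let $\Gamma_j$ be a copy of $\Gamma$ in which the values of $\{x,y,u,z\}\setminus S_j$ are replaced by values private to $j$. The database $E'=E_0\cup\bigcup_j\Gamma_j$ satisfies $\Sigma$. The rewriting still returns $(x,y)$ on $E'$, so $Q$ does too.

In such a match of $Q$, the values of $U$ and $Z$ each occur in a copy containing $x$ and in a different copy containing $y$. They are therefore not private. The relation $r$ forces $U=u$. Since $\bar w\notin F'(E_0)$, we must have $Z=z$. Thus the sets $S_j$ that contain $x$ together cover $\{x,u,z\}$, and those that contain $y$ together cover $\{y,u,z\}$. The views are distinct, so storage is at least 18, a contradiction.

Removing self-joins completes the reduction. □

## 6 Conclusions; Future Work

For size-monotonic costs, we have given a complete reformulation algorithm for arbitrary conjunctive workloads under egds and acyclic tgds. Under cyclic ids, sharing decides whether such an algorithm exists. A view used once can be read off one chase forest, and the problem is PSPACE-complete. A view used twice is governed by the product of two forests, which can be an infinite grid, and the problem is undecidable.

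Some questions remain. The upper bounds marked † are proved only for sum-like costs; for other size-monotonic costs we have shown only computability in those rows. We have no matching lower bound for unshared reformulation under fds and unary ids. Finally, our upper bounds do not cover cost models that charge for intermediate results, where filtering views can pay off [CHS02], although our lower bounds on meeting the storage limit apply there as well.
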